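# Local and Dynamic Regret Cannot Both Be Optimal: The Single-Call Frontier in Time-Varying Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-varying convex composite problems, dynamic regret is sublinear exactly when local regret, the cumulative norm of the proximal-gradient residual, is sublinear. This paper asks whether one method can be optimal for both. For methods that observe one gradient per round, at the point played, the answer is negative, and we determine the whole tradeoff up to absolute constants. Over $T$ rounds with gradient-variation budget $V$, the minimax local regret is of order $T^{2/5}V^{3/5}$, which improves on the known bound $\sqrt{TV}$. The minimax dynamic regret is of order $T^{1/3}V^{2/3}$. The worst-case regrets of every method, randomized or not, satisfy $\mathrm{Reg}^2\,\mathrm{DReg}^3\gtrsim T^2V^3$. A proximal-gradient method with constant momentum attains every point of the resulting frontier. Its analysis uses a potential that measures how far the damped velocity is from a negative subgradient.

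**Keywords:** composite optimization, local regret, dynamic regret, momentum, lower bounds

## 1 Introduction

### 1.1 The Time-Varying Convex Composite Optimization Model

We consider the convex case of the model of Hallak [5]. In round $t\in[T]$, a decision $x_t$ is chosen before the objective

$$F_t=f_t+g \tag{P}$$

is known. The standing assumptions are the following.

- We have $g=g_0+\delta_{\mathcal C}$, where $\mathcal C\subset\mathbb R^n$ is compact and convex with diameter $D$, and $g_0:\mathbb R^n\to\mathbb R$ is convex and $L_g$-Lipschitz on $\mathcal C$.
- Each $f_t$ is convex and $L$-smooth on $\mathcal C$. Nothing is required outside $\mathcal C$.
- The variations $v_t:=\sup_{x\in\mathcal C}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$ satisfy $\sum_{t=2}^Tv_t\le V$, where $LD\le V\le LDT$.

We call $\rho:=V/(LDT)\in[1/T,1]$ the *drift*.

**The two regrets.** Write $F_t^\star=\min F_t$ and $\mathcal P_\eta(x;d)=\eta^{-1}(x-\operatorname{prox}_{\eta g}(x-\eta d))$. The local and dynamic regrets are

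$$\mathrm{Reg}(T)=\sum_{t=1}^T\|\mathcal P_{1/L}(x_t;\nabla f_t(x_t))\|,\qquad \mathrm{DReg}(T)=\sum_{t=1}^T\bigl(F_t(x_t)-F_t^\star\bigr).$$

If $\|\nabla f_t\|\le M$ on $\mathcal C$, then by [5, Theorem 2.1 and Remark 2.1] every decision sequence satisfies

$$\mathrm{DReg}(T)\le\Bigl(D+\frac{M+L_g}{L}\Bigr)\mathrm{Reg}(T),\qquad \mathrm{Reg}(T)\le\sqrt{2LT\,\mathrm{DReg}(T)}. \tag{1.1}$$

On this basis the two notions are called equivalent in [5], and each method analyzed there has the same rate for both. We ask whether the equivalence extends to the design of methods: *can a single method minimize both regrets?* We work in the single-call oracle model of [5].

**Definition 1.1 (Single-call methods and their regret profile).** A *single-call method* $\mathcal A$ is given $g,L,T,V$ and a point $x^\circ\in\mathcal C$. It chooses each $x_t\in\mathcal C$, possibly at random, using $\nabla f_1(x_1),\dots,\nabla f_{t-1}(x_{t-1})$. Its *regret profile* is

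$$\mathsf R(\mathcal A)=\sup\frac{\mathbb E\,\mathrm{Reg}(T)}{LDT},\qquad \mathsf D(\mathcal A)=\sup\frac{\mathbb E\,\mathrm{DReg}(T)}{LD^2T}.$$

The suprema range over all instances, in all dimensions, that satisfy the standing assumptions and $F_1(x^\circ)-F_1^\star\le LD^2$.

The condition on $x^\circ$ only bounds the cost of the first round, which is played without information.

### 1.2 Contribution and Main Results

Up to absolute constants, a pair $(\mathsf R,\mathsf D)$ can be guaranteed by a single-call method if and only if

$$\mathsf R\ge\rho^{3/5},\qquad \mathsf D\ge\rho^{2/3},\qquad \mathsf R^2\,\mathsf D^3\ge\rho^3. \tag{1.2}$$

- **Impossibility of simultaneous optimality.** The three inequalities are necessary (Theorem 2.1), even when only a linear term of the loss changes. In particular, a method with optimal dynamic regret has $\mathsf R\gtrsim\rho^{1/2}$, which is no better than the plain proximal-gradient method.
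- **A method for the whole frontier.** A proximal-gradient method with momentum $1-\beta$ traces the frontier as the friction $\beta$ ranges from order $\rho^{1/3}$ to order $\rho^{1/5}$ (Theorems 3.1 and 3.2). All its decisions are feasible, and its bounds have no logarithmic factors.
- **The minimax local regret.** The optimal single-call local regret is $\Theta((LDT)^{2/5}V^{3/5})$. It can be attained without knowing $V$ (Corollary 3.1).

### 1.3 Related Work

**Stationarity-based regret.** Local regret was introduced for window-averaged losses in [7] and extended to composite problems in [6]. The instantaneous, unsquared version is due to [5]. That paper proves $O(\sqrt{TV})$ bounds on both regrets with one call per round, and $O(V)$ bounds with sufficiently many calls. To our knowledge, $O(\sqrt{TV})$ is the best previous single-call bound on this local regret, also under convexity.

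**Dynamic regret and tracking.** Variation budgets go back to [2, 3], and tracking errors of first-order methods are studied in [12]. The closest work on function values is by Kamijima, Marumo and Takeda [8]. When values vary by at most $\delta$ per round, they show that the proximal-gradient method has a worst-case gap of order $\delta^{1/2}$ and that an accelerated method achieves $O(\delta^{2/3})$. The upper-bound exponent $2/3$ is therefore theirs. Their guarantee holds in every round, but their gradient is taken at a point other than the evaluated decision.

**Small gradients in offline optimization.** Optimal methods for making the final gradient small are given in [9, 11], and weighted sums of squared gradients along Nesterov's method are bounded in [15]. For a class of horizon-independent methods, the accelerated last-iterate rate fails at infinitely many horizons [16]. Local regret differs from these criteria because it charges the unsquared residual at every query while the objective moves.

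**Positioning of the present work.** Our lower bounds borrow the division into epochs from [2], the chain function from [13], and the hiding of random directions behind flat regions from [17]. Our method is the constant-momentum scheme of [13], with an extra proximal step in the spirit of Popov [14]. The quantity $\varepsilon_t$ in Section 3 is related to the aggregate linearization error of bundle methods [10]. The new elements are the tradeoff (1.2), the instance that forces it, and the use of such an error to control the acceleration of the iterates.

### 1.4 Mathematical Preliminaries and Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $[a]_+=\max\{a,0\}$. Replacing $F_t(x)$ by $aF_t(bx)$ with $a,b>0$ leaves $\rho$ and the normalized regrets unchanged. Each proof may therefore fix convenient values of $L$ and $D$.

The proximal operator is nonexpansive. Moreover, $\|\mathcal P_\eta(x;d)\|$ is nonincreasing in $\eta$, and $\eta\|\mathcal P_\eta(x;d)\|$ is nondecreasing in $\eta$ [1, Theorems 6.42 and 10.9]. Defining local regret with a stepsize $\eta<1/L$ thus changes it by a factor between $1$ and $1/(\eta L)$.

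**Lemma 1.1 (Linearization and drift).** For all $x,p,u\in\mathcal C$,

$$f_t(u)\ge f_t(p)+\langle\nabla f_t(x),u-p\rangle-\tfrac L2\|x-p\|^2, \tag{1.3}$$

and, for $t\ge2$,

$$F_t(p)-F_t(u)\le F_{t-1}(p)-F_{t-1}(u)+v_t\|p-u\|. \tag{1.4}$$

In particular, $F_t(p)-F_t^\star\le F_{t-1}(p)-F_{t-1}^\star+Dv_t$.

*Proof.* For (1.3), linearize $f_t$ at $x$, and use convexity at $u$ and the descent lemma at $p$. Inequality (1.4) holds because $f_t-f_{t-1}$ is $v_t$-Lipschitz on $\mathcal C$. For the last claim, take $u\in\arg\min F_t$. ∎

## 2 The Limits of Single-Call Methods

**Theorem 2.1 (Lower bounds on the regret profile).** Every single-call method satisfies

$$\mathsf R(\mathcal A)\gtrsim\rho^{3/5},\qquad \mathsf D(\mathcal A)\gtrsim\rho^{2/3},\qquad \mathsf R(\mathcal A)^2\,\mathsf D(\mathcal A)^3\gtrsim\rho^3.$$

This remains true if the method also observes the values $f_t(x_t)$.

In the hard instances, a small linear term moves the minimizer by a constant distance every $k$ rounds. A method that does not follow the minimizer incurs dynamic regret. A method that follows it meets hidden penalty terms, and discovering them incurs local regret.

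### 2.1 The hard instances

In this section $L=D=1$, $\mathcal C=\{x:\|x\|\le\frac12\}$, $g=\delta_{\mathcal C}$ and $x^\circ=0$. Fix an integer $1\le k\le1/\rho$ and a number $0<\mu\le k\rho/2$. Set

$$I=\lfloor T/k\rfloor\ge\frac T{2k},\qquad N=12k,\qquad \theta=N^{-1/2},\qquad \ell=\frac1{4N},\qquad \tau=\frac{\theta\ell}{16}.$$

The first $Ik$ rounds are divided into $I$ epochs of length $k$. Any remaining rounds repeat the last loss.

Let $\mathbb R^n$ be the orthogonal sum of copies of $\mathbb R^Q$ indexed by $(i,j)\in[I]\times\{0,\dots,N\}$, where $Q=\lceil TI(N+1)^2/\tau^2\rceil$. Thus $n$ is polynomial in $T$. In copy $(i,j)$, draw a standard basis vector $e_{ij}$ uniformly and independently, and write $z_{ij}(x)=\langle e_{ij},x\rangle$. The loss in epoch $i$ is

$$f_t(x)=h(x)-\mu z_{i0}(x),\qquad h(x)=\frac18\sum_{i'=1}^I\sum_{j=1}^N[A_{i'j}(x)]_+^2 .$$

We call the affine functions $A_{ij}$ *walls*, and use two choices:

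$$\begin{aligned}
\text{fan:}\quad& A_{ij}=\theta(z_{i0}-j\ell)-z_{ij};\\
\text{chain:}\quad& A_{i1}=\theta z_{i0}-z_{i1}-3\tau,\qquad A_{ij}=z_{i,j-1}-z_{ij}-3\tau\quad(j\ge2).
\end{aligned}$$

In both cases the linear part of $x\mapsto(A_{ij}(x))_{i,j}$ has norm at most $2$, so $f_t$ is convex and $1$-smooth. Since $\nabla h(0)=0$ and $\mu\le\frac12$, we have $\|\nabla f_t\|\le1$ on $\mathcal C$. The total variation is $(I-1)\sqrt2\,\mu\le V$, and $F_1(0)-F_1^\star\le\mu/2$. The instances are therefore admissible.

The point $\frac14(e_{i0}+\theta\sum_{j=1}^Ne_{ij})$ lies in $\mathcal C$, and $h$ vanishes there. Hence, in epoch $i$,

$$F_t(x)-F_t^\star\ge h(x)+\mu\bigl(\tfrac14-z_{i0}(x)\bigr)\qquad(x\in\mathcal C). \tag{2.1}$$

Say that $A_{ij}$ is *touched* in round $t$ if $A_{ij}(x_t)\ge0$.

**Lemma 2.1 (Untouched walls remain hidden).** For either choice of walls and any single-call method, the following hold for all $i$ with probability at least $\frac12$.

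(a) None of $A_{i1},\dots,A_{iN}$ is touched before epoch $i$.

(b) For all $t$ and $j\ge1$, if none of $A_{ij},\dots,A_{iN}$ is touched before round $t$, then $|z_{il}(x_t)|\le\tau$ for $l=j,\dots,N$.

*Proof.* Fix the internal randomness of the method. Let $x_t^{ij}$ be its decisions when the terms with $A_{ij},\dots,A_{iN}$ are deleted from $h$. These decisions are independent of $e_{ij},\dots,e_{iN}$. For $t$ before epoch $i$, the decision $x_t^{i1}$ is also independent of $e_{i0}$.

Consider the inequalities $|z_{il}(x^{ij}_t)|\le\tau$ for $l\ge j\ge1$, together with $|z_{i0}(x_t^{i1})|\le\tau$ for $t$ before epoch $i$. A point of $\mathcal C$ has at most $1/(4\tau^2)$ coordinates larger than $\tau$ in absolute value, so each inequality fails with probability at most $1/(4\tau^2Q)$. There are at most $TI(N+1)^2$ of them, so all hold with probability at least $\frac12$. Assume that they do.

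An untouched wall contributes nothing to the value or the gradient at $x_t$. By induction, $x_t=x_t^{ij}$ up to and including the first round in which one of $A_{ij},\dots,A_{iN}$ is touched. This proves (b).

Suppose that the first touch of one of $A_{i1},\dots,A_{iN}$ occurs in a round $t$ before epoch $i$. Then $x_t=x_t^{i1}$, so $|z_{il}(x_t)|\le\tau$ for $l=0,\dots,N$. All these walls are then negative at $x_t$, a contradiction. This proves (a). ∎

### 2.2 The cost of following the minimizer

**Lemma 2.2 (The fan).** On the fan instance with $\mu=k\rho/2$, every single-call method satisfies

$$700\,k^{3/2}\,\frac{\mathbb E\,\mathrm{Reg}(T)}T+\frac{16}{k\rho}\,\frac{\mathbb E\,\mathrm{DReg}(T)}T\ge\frac14. \tag{2.2}$$

*Proof.* Work on the event of Lemma 2.1. Fix an epoch $i$ and number its rounds $1,\dots,k$. Measure the progress of the method by $\sigma_0=0$ and

$$\sigma_t=\min\bigl\{\tfrac18,\ \max\{0,z_{i0}(x_1),\dots,z_{i0}(x_t)\}\bigr\}.$$

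We claim that

$$\|\mathcal P_1(x_t;\nabla f_t(x_t))\|\ge\frac\theta{12}(\sigma_t-\sigma_{t-1}-3\ell). \tag{2.3}$$

We may assume $\sigma_t>\sigma_{t-1}$. Then $z_{i0}(x_t)\ge\sigma_t$, and all earlier decisions in the epoch have $z_{i0}\le\sigma_{t-1}<\frac18$. Choose $j\in[N]$ with $\sigma_{t-1}+\ell\le j\ell<\sigma_{t-1}+2\ell$.

None of $A_{ij},\dots,A_{iN}$ has been touched before round $t$. Indeed, the first such touch would lie in the present epoch by (a), and in that round (b) would bound each of these walls by $-\theta\ell+\tau<0$. Applying (b) in round $t$ now gives

$$|z_{ij}(x_t)|\le\tau,\qquad A_{ij}(x_t)\ge\theta(\sigma_t-\sigma_{t-1}-2\ell)-\tau.$$

The direction $e_{ij}$ appears only in $A_{ij}$, so $\langle e_{ij},\nabla f_t(x_t)\rangle=-\frac14[A_{ij}(x_t)]_+$. Since $\|x_t-\nabla f_t(x_t)\|\le\frac32$, projection onto $\mathcal C$ multiplies this vector by some $\lambda\in[\frac13,1]$. Therefore

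$$-\langle e_{ij},\mathcal P_1(x_t;\nabla f_t(x_t))\rangle=\frac\lambda4[A_{ij}(x_t)]_+-(1-\lambda)z_{ij}(x_t)\ge\frac{A_{ij}(x_t)-8\tau}{12}.$$

As $9\tau\le\theta\ell$, this proves (2.3).

If $\sigma_k=\frac18$, summing (2.3) shows that the local regret of the epoch is at least

$$\frac\theta{12}\Bigl(\frac18-3k\ell\Bigr)=\frac\theta{192}\ge\frac1{700\sqrt k}.$$

If $\sigma_k<\frac18$, then (2.1) shows that its dynamic regret is at least $k\mu/8=k^2\rho/16$. Summing over the epochs yields

$$700\sqrt k\,\mathrm{Reg}(T)+\frac{16}{k^2\rho}\,\mathrm{DReg}(T)\ge I\ge\frac T{2k}.$$

This holds with probability at least $\frac12$, and both regrets are nonnegative. Taking expectations gives (2.2). ∎

**Lemma 2.3 (The chain).** On the chain instance with $\mu\le1/(32N^2)$, every single-call method satisfies $\mathbb E\,\mathrm{DReg}(T)\ge\mu T/32$.

*Proof.* Work on the event of Lemma 2.1. For $m\le k$, none of $A_{im},\dots,A_{iN}$ is touched before the $m$th round of epoch $i$. For $m=1$ this is (a). If it holds for $m$, then in the $m$th round (b) gives $A_{il}\le2\tau-3\tau<0$ for $l>m$, so it holds for $m+1$.

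By (b), it follows that $|z_{iN}(x_t)|\le\tau$ throughout the epoch. Put $q=z_{i0}(x_t)-\frac1{16}$. Since $4N\tau=\theta/16$,

$$\sum_{j=1}^NA_{ij}(x_t)=\theta z_{i0}(x_t)-z_{iN}(x_t)-3N\tau\ge\theta q .$$

The Cauchy–Schwarz inequality gives $h(x_t)\ge[q]_+^2/(8N^2)$. By (2.1),

$$F_t(x_t)-F_t^\star\ge\frac{[q]_+^2}{8N^2}-\mu q+\frac{3\mu}{16}\ge\frac{3\mu}{16}-2N^2\mu^2\ge\frac\mu8 .$$

With probability at least $\frac12$, this holds in $Ik\ge T/2$ rounds. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.3 with $k=\lfloor\rho^{-1/3}\rfloor$ and $\mu=\rho^{2/3}/4608$. This choice satisfies both restrictions on $\mu$ and gives $\mathsf D\gtrsim\rho^{2/3}$.

On the fan instances, (1.1) reads $\mathrm{DReg}(T)\le2\,\mathrm{Reg}(T)$. Substituting this into (2.2) with $k=\lfloor\rho^{-2/5}\rfloor$ gives $\mathsf R\gtrsim\rho^{3/5}$.

For the product bound, assume $\mathsf D<\infty$ and let $k=\lceil128\,\mathsf D/\rho\rceil$. Since $\mathsf D\gtrsim\rho$, we have $k\lesssim\mathsf D/\rho$. If $k\le1/\rho$, the second term of (2.2) is at most $\frac18$, so $\mathsf R\gtrsim k^{-3/2}\gtrsim(\rho/\mathsf D)^{3/2}$. If $k>1/\rho$, then $\mathsf D\gtrsim1$, so $\mathsf R^2\mathsf D^3\gtrsim\rho^{6/5}\ge\rho^3$. ∎

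## 3 Methods and Guarantees

### 3.1 Single-Call Inertial Proximal-Gradient Method

> **Algorithm 1: Single-call inertial proximal gradient**
>
> **Input:** $x_1\in\mathcal C$ and friction $\beta\in(0,\frac14]$. Set $\gamma=1/(32L)$ and $p_0=y_1=x_1$.
>
> **for** $t=1,\dots,T$:
> 1. Play $x_t$ and observe $\nabla f_t(x_t)$.
> 2. $p_t\leftarrow\operatorname{prox}_{\gamma g}(y_t-\gamma\nabla f_t(x_t))$.
> 3. $s_t\leftarrow(y_t-p_t)/\gamma-\nabla f_t(x_t)$.
> 4. $y_{t+1}\leftarrow p_t+(1-\beta)(p_t-p_{t-1})$.
> 5. $x_{t+1}\leftarrow\operatorname{prox}_{\gamma g}(y_{t+1}+\gamma s_t)$.

Line 3 records the subgradient $s_t\in\partial g(p_t)$ produced by line 2. Without a regularizer we would have $s_t=0$ and $x_t=y_t$, which is Nesterov's method with constant momentum. In the composite case, $y_{t+1}$ may be infeasible or have a large value of $g$. Line 5 corrects this without another oracle call.

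**Theorem 3.1 (Regret of the inertial method).** For every $\beta\in(0,\frac14]$, Algorithm 1 satisfies

$$\mathrm{Reg}(T)\lesssim LDT\Bigl(\sqrt{\beta\rho}+(\rho/\beta)^{3/4}\Bigr),$$

$$\mathrm{DReg}(T)\lesssim F_1(x_1)-F_1^\star+LD^2T\Bigl(\sqrt{\beta\rho}+\rho/\beta\Bigr).$$

The usual energy argument bounds the sum of squared residuals by $O(V)$, which gives only $O(\sqrt{TV})$. To do better, we split the residual into a friction term and an acceleration term, and bound the latter by a second potential.

### 3.2 Two One-Step Inequalities

In Sections 3.2 and 3.3 we normalize $D=1$ and $L=\frac1{32}$, so that $\gamma=1$ and $V=\rho T/32\ge\frac1{32}$. With $w_0=0$, define

$$w_t=p_t-p_{t-1},\qquad a_t=w_t-w_{t-1},\qquad d_t=y_t-p_t,\qquad r_t=\|x_t-p_t\|.$$

Thus $w_t$ is the velocity, $a_t$ is the acceleration, and $\|w_t\|\le1$. The updates give

$$d_t=\nabla f_t(x_t)+s_t=(1-\beta)w_{t-1}-w_t=-a_t-\beta w_{t-1}. \tag{3.1}$$

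From (1.3) and $s_t\in\partial g(p_t)$,

$$F_t(u)\ge F_t(p_t)+\langle d_t,u-p_t\rangle-\tfrac L2r_t^2\qquad(u\in\mathcal C). \tag{3.2}$$

For $t\ge2$, let $B_t(u)=g(u)-g(p_{t-1})-\langle s_{t-1},u-p_{t-1}\rangle\ge0$. The decision $x_t$ minimizes the $1$-strongly convex function $B_t+\frac12\|\cdot-y_t\|^2$. Hence

$$B_t(x_t)+\tfrac12\|u-x_t\|^2\le B_t(u)+\tfrac12\|u-y_t\|^2\qquad(u\in\mathcal C). \tag{3.3}$$

The analysis bounds the following quantity from above and from below:

$$\Lambda_t:=F_t(p_t)-F_t(p_{t-1})+\beta\langle w_{t-1},w_t\rangle+\tfrac L2r_t^2 .$$

The upper bound involves a modified kinetic energy $K_t$ and a dissipation term $b_t\ge0$:

$$K_t:=\tfrac9{20}\|w_t\|^2+\tfrac1{20}\|d_t-w_t\|^2+\tfrac L{20}r_t^2,\qquad b_t^2:=\tfrac1{64}\bigl(\|a_t\|^2+r_t^2\bigr).$$

**Lemma 3.1 (Energy inequality).** For $t\ge2$,

$$\Lambda_t+K_t+b_t^2+\tfrac18\|a_t\|^2\le K_{t-1}+\tfrac15\beta^2\|w_{t-1}\|^2+v_t\|w_t\|. \tag{3.4}$$

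*Proof.* Taking $u=p_{t-1}$ in (3.2) and using (3.1), we obtain

$$\Lambda_t\le-\langle a_t,w_t\rangle+Lr_t^2=\tfrac12\|w_{t-1}\|^2-\tfrac12\|w_t\|^2-\tfrac12\|a_t\|^2+Lr_t^2. \tag{3.5}$$

It remains to control $r_t$. Taking $u=p_t$ in (3.3) and using $s_t\in\partial g(p_t)$ gives

$$r_t^2\le\|d_t\|^2+2B_t(p_t)\le\|d_t\|^2+2\langle s_t-s_{t-1},w_t\rangle.$$

Add the two instances of (1.3) for $f_t$ with $(x,p,u)=(x_t,p_t,p_{t-1})$ and $(x,p,u)=(x_{t-1},p_{t-1},p_t)$. With the definition of $v_t$, this yields

$$\langle\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1}),w_t\rangle\ge-\tfrac L2(r_t^2+r_{t-1}^2)-v_t\|w_t\|.$$

Since $s_t=d_t-\nabla f_t(x_t)$, the last two displays imply

$$r_t^2\le\|d_t\|^2+2\langle d_t-d_{t-1},w_t\rangle+L(r_t^2+r_{t-1}^2)+2v_t\|w_t\|.$$

Put $J_t=\|d_t\|^2-2\langle d_t,w_t\rangle+Lr_t^2$, so that $K_t=\frac12\|w_t\|^2+\frac1{20}J_t$. Using

$$-2\langle d_{t-1},w_t\rangle\le-2\langle d_{t-1},w_{t-1}\rangle+\|d_{t-1}\|^2+\|a_t\|^2,$$

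and then (3.1), we find

$$\begin{aligned}
J_t+(1-2L)r_t^2&\le J_{t-1}+2\|d_t\|^2+\|a_t\|^2+2v_t\|w_t\|\\
&\le J_{t-1}+5\|a_t\|^2+4\beta^2\|w_{t-1}\|^2+2v_t\|w_t\|.
\end{aligned}$$

Multiply by $\frac1{20}$ and add (3.5). On the left, the net coefficient of $\|a_t\|^2$ is $\frac14\ge\frac18+\frac1{64}$, and that of $r_t^2$ is $\frac{1-2L}{20}-L=\frac1{64}$. This proves (3.4). ∎

The lower bounds on $\Lambda_t$ come from convexity. By (3.1), the vector $-\beta w_t$ is an exponential moving average of the approximate subgradients $d_1,\dots,d_t$. We measure how far it is from being a subgradient of $F_t$ at $p_t$. Let $\zeta_1=0$ and $\zeta_t=(1-\beta)\zeta_{t-1}+v_t$, and define

$$\psi_t(u):=F_t(p_t)-F_t(u)-\beta\langle w_t,u-p_t\rangle,$$

$$\varepsilon_t:=\max_{u\in\mathcal C}\psi_t(u),\qquad \hat\varepsilon_t:=\max_{u\in\mathcal C}\bigl\{\psi_t(u)-(1-\beta)\zeta_t\|u-p_t\|\bigr\}.$$

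Since $\psi_t(p_t)=0$, we have $0\le\hat\varepsilon_t\le\varepsilon_t$. Also, $v_t\le\zeta_t$ and $\sum_t\zeta_t\le V/\beta$.

**Lemma 3.2 (Evolution of the subgradient error).** For $t\ge2$,

$$(1+\beta)\varepsilon_t\le\varepsilon_{t-1}+\Lambda_t+v_t, \tag{3.6}$$

$$\hat\varepsilon_t\le\hat\varepsilon_{t-1}+\Lambda_t+\zeta_t\|w_t\|. \tag{3.7}$$

*Proof.* Since $w_t=(1-\beta)w_{t-1}-d_t$,

$$\begin{aligned}
\psi_t(u)={}&(1-\beta)\bigl[F_t(p_t)-F_t(u)-\beta\langle w_{t-1},u-p_t\rangle\bigr]\\
&+\beta\bigl[F_t(p_t)-F_t(u)+\langle d_t,u-p_t\rangle\bigr].
\end{aligned}$$

By (3.2), the second bracket is at most $\frac L2r_t^2$. The first bracket equals

$$\Lambda_t-\tfrac L2r_t^2+F_t(p_{t-1})-F_t(u)-\beta\langle w_{t-1},u-p_{t-1}\rangle.$$

Using (1.4) and $\beta\le1-\beta$, we conclude that

$$\frac{\psi_t(u)}{1-\beta}\le\psi_{t-1}(u)+\Lambda_t+v_t\|u-p_{t-1}\|. \tag{3.8}$$

Maximizing over $u$ gives (3.6), because $\|u-p_{t-1}\|\le1$ and $(1-\beta)^{-1}\ge1+\beta$.

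The right side of (3.8) is also at most $\hat\varepsilon_{t-1}+\Lambda_t+\zeta_t\|u-p_{t-1}\|$. Subtract $\zeta_t\|u-p_t\|$, apply the triangle inequality, and maximize over $u$. This bounds $\hat\varepsilon_t/(1-\beta)$, and hence $\hat\varepsilon_t$, by the right side of (3.7). ∎

In (3.6) the variation is multiplied by the diameter, which is $1$. In (3.7) its discounted sum is multiplied only by the length of the current step. This is the source of the improved local regret.

### 3.3 Proof of the Regret Bounds

*Proof of Theorem 3.1.* Let $\Gamma_t=F_t(p_t)-F_t^\star$ and $S=\sqrt{TV/\beta}$. In the first round, $w_1=-d_1$ and $r_1=\|w_1\|\le1$. With (3.2), this gives $K_1\le1$, $\Gamma_1\le2$ and $\varepsilon_1\le3$. All three are $\lesssim V$.

**Step 1: Velocities.** By Lemma 1.1 and the polarization identity,

$$\Lambda_t\ge\Gamma_t-\Gamma_{t-1}-v_t+\tfrac\beta2\bigl(\|w_t\|^2+\|w_{t-1}\|^2-\|a_t\|^2\bigr).$$

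Substitute this into (3.4). Since $\beta\le\frac14$ and $\|w_t\|\le1$,

$$\Gamma_t+K_t+\tfrac\beta2\|w_t\|^2+b_t^2\le\Gamma_{t-1}+K_{t-1}+2v_t .$$

By (3.1), we also have $K_t\lesssim\|w_t\|^2+\|w_{t-1}\|^2+b_t^2$. Summing over $t$ gives

$$\sum_tb_t^2\lesssim V,\qquad \sum_t\|w_t\|^2\lesssim\frac V\beta,\qquad \sum_tK_t\lesssim\frac V\beta,\qquad \sum_t\|w_t\|\lesssim S, \tag{3.9}$$

where the last bound follows from the second by Cauchy–Schwarz.

**Step 2: Subgradient errors.** Adding (3.4) and (3.6) gives

$$(1+\beta)\varepsilon_t+K_t\le\varepsilon_{t-1}+K_{t-1}+\tfrac15\beta^2\|w_{t-1}\|^2+2v_t.$$

Summing and using (3.9), we obtain

$$\sum_t\varepsilon_t\lesssim V/\beta. \tag{3.10}$$

**Step 3: Dynamic regret.** Let $t\ge2$. Taking $u=p_{t-1}$ in (3.3) gives $B_t(x_t)\le\frac12\|w_{t-1}\|^2$ and $\|x_t-p_{t-1}\|\le\|w_{t-1}\|$. In particular, $\|x_t-x_{t-1}\|\le\|w_{t-1}\|+r_{t-1}$. Apply (1.3) to $f_{t-1}$ with $(x,p,u)=(x_{t-1},x_t,p_{t-1})$ to get

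$$F_{t-1}(x_t)-F_{t-1}(p_{t-1})\le\langle d_{t-1},x_t-p_{t-1}\rangle+B_t(x_t)+\tfrac L2\|x_t-x_{t-1}\|^2\lesssim K_{t-1}.$$

Evaluating $\psi_{t-1}$ at a minimizer of $F_{t-1}$ shows that $\Gamma_{t-1}\le\varepsilon_{t-1}+\beta\|w_{t-1}\|$. By Lemma 1.1,

$$F_t(x_t)-F_t^\star\lesssim v_t+K_{t-1}+\varepsilon_{t-1}+\beta\|w_{t-1}\|.$$

By (3.9) and (3.10), the sum over $t\ge2$ is $\lesssim V/\beta+\beta S=V/\beta+\sqrt{\beta TV}$. This is the stated bound on dynamic regret.

**Step 4: Accelerations.** Put $E_t=\hat\varepsilon_t+K_t$ and $H_t=(E_t+b_t^2)^{1/2}$. By (3.9), (3.10) and Cauchy–Schwarz,

$$\sum_tH_t\lesssim S. \tag{3.11}$$

Add (3.4) and (3.7). Since $v_t\le\zeta_t$, and $\|w_s\|\le\frac32\sqrt{E_s}$ for all $s$,

$$H_t^2\le(1+\beta^2)E_{t-1}+3\zeta_tH_t .$$

It follows that $H_t\le(1+\beta^2)\sqrt{E_{t-1}}+3\zeta_t$. Summing this inequality and using (3.11) gives

$$\sum_{t\ge2}\bigl(H_t-\sqrt{E_t}\bigr)\le\sqrt{E_1}+\beta^2\sum_t\sqrt{E_t}+3\sum_t\zeta_t\lesssim\beta^2S+\frac V\beta .$$

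Now $b_t^2=(H_t-\sqrt{E_t})(H_t+\sqrt{E_t})$. Another application of Cauchy–Schwarz and (3.11) yields

$$\sum_{t\ge2}b_t\lesssim\Bigl(\beta^2S+\frac V\beta\Bigr)^{1/2}S^{1/2}\le\sqrt{\beta TV}+T^{1/4}\Bigl(\frac V\beta\Bigr)^{3/4}. \tag{3.12}$$

**Step 5: Local regret.** Use the monotonicity of the residual in the stepsize, nonexpansivity, and (3.1):

$$\begin{aligned}
\|\mathcal P_{1/L}(x_t;\nabla f_t(x_t))\|&\le\|x_t-\operatorname{prox}_g(x_t-\nabla f_t(x_t))\|\\
&\le r_t+\|x_t-y_t\|\le2r_t+\|d_t\|\lesssim b_t+\beta\|w_{t-1}\|.
\end{aligned}$$

The first round contributes at most $1$. Summing the remaining rounds with (3.9) and (3.12) proves the bound on local regret. ∎

### 3.4 The Frontier

**Theorem 3.2 (Attainability of the frontier).** Let $(\mathsf R,\mathsf D)$ satisfy (1.2), and let $\mathcal A$ be Algorithm 1 with $x_1=x^\circ$ and

$$\beta=\tfrac14\min\{\mathsf D^2/\rho,\ \rho^{1/5}\}.$$

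Then $\mathsf R(\mathcal A)\lesssim\mathsf R$ and $\mathsf D(\mathcal A)\lesssim\mathsf D$. Together with Theorem 2.1, this shows that (1.2) describes all attainable guarantees up to absolute constants.

*Proof.* Let $\bar\beta=4\beta$. Since $\mathsf D\ge\rho^{2/3}$, we have $\rho^{1/3}\le\bar\beta\le\rho^{1/5}$. On this interval,

$$1/T\le\rho/\bar\beta\le\sqrt{\bar\beta\rho}\le(\rho/\bar\beta)^{3/4}.$$

Theorem 3.1 therefore gives $\mathsf D(\mathcal A)\lesssim\sqrt{\bar\beta\rho}\le\mathsf D$ and

$$\mathsf R(\mathcal A)\lesssim(\rho/\bar\beta)^{3/4}=\max\{(\rho/\mathsf D)^{3/2},\rho^{3/5}\}\le\mathsf R. \qquad ∎$$

A single-call method can compute its own local regret. This removes the need to know the budget at the local-regret end of the frontier.

**Corollary 3.1 (Unknown budget).** There is a single-call method that does not use $V$ and satisfies $\mathrm{Reg}(T)\lesssim(LDT)^{2/5}V^{3/5}$.

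*Proof.* Let $U(V)=C_0(LDT)^{2/5}V^{3/5}$, with $C_0\ge1$, be the bound of Theorem 3.1 for $\beta=\frac14\rho^{1/5}$. It also applies to shorter runs, which can be extended by repeating the last loss.

In phase $j=0,1,\dots$, restart Algorithm 1 with this tuning for the budget $V_j=LD\min\{2^j,T\}$. End the phase once its local regret exceeds $U(V_j)$. A single residual is at most $LD\le U(V_j)$, so phase $j$ costs at most $2U(V_j)$. A phase with $V_j\ge V$ is never ended. The sum of the phase costs is therefore $\lesssim U(V)$. ∎

## 4 Special Case: Polynomial Variation Budgets

We now take $L=D=1$ and $V=T^\alpha$ with $\alpha\in(0,1)$, which is the regime considered in [5]. The following example shows that the single-call bounds of [5] are tight for the method analyzed there.

**Example 4.1 (The method without momentum).** Let $\mathcal C=[-\frac12,\frac12]$, $g=\delta_{\mathcal C}$, $x_1=0$ and $\mu=\sqrt\rho/4$. Let $f_t(x)=\pm\mu x$, with the sign reversed every $\lfloor1/(4\mu)\rfloor$ rounds. The variation is at most $16\mu^2T=V$. For any constant stepsize in $(0,1]$, the proximal-gradient iterates remain in $[-\frac14,\frac14]$. Every round then has residual $\mu$ and gap at least $\mu/4$, so both regrets are of order $\sqrt{TV}$.

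The worst-case orders are as follows. The last two rows are tight by Theorem 2.1.

| Method | Local regret | Dynamic regret |
|---|---|---|
| Single-call proximal gradient [5] | $T^{(1+\alpha)/2}$ | $T^{(1+\alpha)/2}$ |
| Algorithm 1, $\beta=\frac14T^{-(1-\alpha)/5}$ | $T^{(2+3\alpha)/5}$ (optimal) | $T^{(2+3\alpha)/5}$ |
| Algorithm 1, $\beta=\frac14T^{-(1-\alpha)/3}$ | $T^{(1+\alpha)/2}$ | $T^{(1+2\alpha)/3}$ (optimal) |

**Corollary 4.1 (Polynomial price of simultaneous guarantees).** Every single-call method exceeds at least one of the two minimax rates by a factor $\gtrsim T^{(1-\alpha)/25}$.

*Proof.* Theorem 2.1 gives $(\mathsf R/\rho^{3/5})^2(\mathsf D/\rho^{2/3})^3\gtrsim\rho^{-1/5}$, and $\rho=T^{\alpha-1}$. ∎

## 5 Conclusion

For convex losses, local and dynamic regret are sublinear together, but no single-call method is optimal for both. Small dynamic regret requires the decisions to move quickly, and quick movement through unexplored regions produces large residuals. The inequalities (1.2) quantify this conflict, and the friction of one inertial method selects any point of the frontier.

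Two questions remain open. The lower bounds use a dimension polynomial in $T$, so the frontier in a fixed dimension may be different. In addition, we have removed the need to know $V$ only at the local-regret end of the frontier.
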